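# A Short Proof of Sparse and Efficient Estimation for Partial Spline Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the partial spline estimator with an adaptive LASSO penalty, whose convergence rates and oracle properties were given by Cheng, Zhang and Shang. We prove these results by one elementary argument that covers fixed and increasing dimension together. It consists of a second-moment bound obtained from Taylor's formula and a linear identity for the estimation error. No entropy bounds, empirical process theory or spline eigenvalue estimates are used. The argument allows arbitrary fixed design points, needs only four moments of the errors, and gives asymptotic normality for $o(n^{1/2})$ covariates rather than $o(n^{1/3})$. It also shows that one rate claimed for increasing dimension needs a further condition, which is necessary and sufficient.

## 1. Introduction

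### 1.1. Background

A partial spline model describes a response by a linear term in some covariates and a smooth function of one further covariate:
$$
y_i=x_i'\beta_0+f_0(t_i)+\epsilon_i,\qquad i=1,\dots,n. \tag{1}
$$
Here $x_i\in\mathbb R^d$ and $t_i\in[0,1]$. The function $f_0$ belongs to the Sobolev space $W_m$, $m\ge1$, of functions $f$ for which $f,\dots,f^{(m-1)}$ are absolutely continuous and $J_f^2=\int_0^1(f^{(m)})^2<\infty$. Least squares with the penalty $\lambda_1J_f^2$ gives the partial spline estimator; see Wahba (1990). Heckman (1986) proved asymptotic normality of its linear part.

### 1.2. Model Selection for Partial Splines

Cheng, Zhang and Shang (2015), hereafter CZS, added the adaptive LASSO penalty of Zou (2006). Their Theorem 1 states that, for fixed $d$, the resulting estimator is sparse, is efficient for the nonzero coefficients, and estimates $f_0$ at the optimal rate. Their Theorems 2 and 3 treat increasing $d$. The proofs use Heckman's results, the trace estimates of Craven and Wahba (1979), the entropy of Sobolev balls, and an empirical process theorem of Mammen and van de Geer (1997). We know of no other proof of these theorems.

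Several related estimators have been analyzed. Ni, Zhang and Zhang (2009) combined the SCAD penalty with cubic smoothing splines, and Xie and Huang (2009) combined it with regression splines. Müller and van de Geer (2015) and Yu, Levine and Cheng (2019) used empirical processes to obtain rates in the harder case $d>n$. Bing and Wang (2026) bounded the prediction risk of kernel ridge regression with a linear term through kernel eigenvalues.

Our proof rests on the fact that, in the model of CZS, both the error vector and every fixed linear combination of the covariate columns are white noise. A single bound on the spline fit to white noise therefore controls both the variance of the nonparametric estimate and its interaction with the linear part. Because the bound includes the roughness of the fit, it also gives the smoothness of the estimate. The rest follows from the first-order conditions.

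The ingredients have precedents. Eggermont and LaRiccia (2006, Lemma 1) bound noise sums for splines by a second moment in a penalized Sobolev norm. They use a population norm, which must then be compared with the empirical norm; we use the empirical norm throughout. The piecewise polynomial approximation in our Lemma 1 goes back at least to Birman and Solomjak (1967). Vakili, Khezeli and Picheny (2021) and Janz, Akhavan and Tsybakov (2026) similarly control a kernel by a part of low rank plus a small remainder. The deduction of sparsity from the first-order conditions follows Zou (2006). Our contribution is to combine these ideas into a short and complete proof.

Section 2 defines the estimator. Section 3 states the results and compares them with those of CZS, as stated and numbered in their arXiv version. Section 4 is a discussion, and Section 5 contains the proofs.

## 2. Method

Let $0\le t_1<\dots<t_n\le1$ be nonrandom, with $n\ge m$. Let $X$ be the matrix with rows $x_i'$ and columns $X_1,\dots,X_d$. We write $\|\cdot\|$ for the Euclidean norm and the operator norm, and put $\langle v,w\rangle_n=v'w/n$ and $\|v\|_n^2=\langle v,v\rangle_n$. A function appearing in place of a vector stands for its values at $t_1,\dots,t_n$.

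For nonrandom $\lambda_1>0$ and $\lambda_2\ge0$, the estimator $(\hat\beta,\hat f)$ minimizes
$$
\|y-X\beta-f\|_n^2+\lambda_1J_f^2+\lambda_2\sum_{j=1}^dw_j|\beta_j| \tag{2}
$$
over $\mathbb R^d\times W_m$. The weights $w_j\in(0,\infty]$ may depend on the data, and an infinite weight forces $\hat\beta_j=0$. CZS take $w_j=|\tilde\beta_j|^{-\gamma}$, with $\gamma>0$ fixed and $\tilde\beta$ a consistent initial estimate. The choice $\lambda_2=0$, $w_j=1$ gives the ordinary partial spline.

Equip $W_m$ with the inner product
$$
\langle f,h\rangle_\lambda=\langle f,h\rangle_n+\lambda_1\int_0^1f^{(m)}h^{(m)},
\qquad \|f\|_\lambda^2=\|f\|_n^2+\lambda_1J_f^2 .
$$
Each $f\in W_m$ is a polynomial of degree less than $m$ plus a Taylor remainder bounded by $J_f$, and such a polynomial is determined by $m$ of its values. Hence, for each $n$, this norm is equivalent to the usual Sobolev norm. The Riesz theorem then gives a nonrandom linear map $S:\mathbb R^n\to W_m$ with
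$$
\langle Sv,h\rangle_\lambda=\langle v,h\rangle_n\qquad\text{for all }h\in W_m. \tag{3}
$$
Completing the square shows that, for all $f\in W_m$,
$$
\|v-f\|_n^2+\lambda_1J_f^2=\|v-Sv\|_n^2+\lambda_1J_{Sv}^2+\|f-Sv\|_\lambda^2 . \tag{4}
$$
Thus $Sv$ is the smoothing spline fitted to $v$, and $\hat f=S(y-X\hat\beta)$.

After $f$ is eliminated, (2) is a nonnegative quadratic in $\beta$ plus a penalty that is zero or coercive, so a minimizer exists. By convexity every local minimizer is global. Our results hold for any measurable choice of minimizer.

Put $g=X'(y-X\hat\beta-\hat f)/n$. Minimality in the coordinate $\beta_j$ gives
$$
|g_j|\le\tfrac12\lambda_2w_j,\qquad\text{and}\qquad
g_j=\tfrac12\lambda_2w_j\operatorname{sgn}(\hat\beta_j)\ \text{ if }\hat\beta_j\ne0. \tag{5}
$$

## 3. Statistical Theory

Let the nonzero entries of $\beta_0$ be the first $q$. For $v\in\mathbb R^d$, write $v_{(1)}$ for its first $q$ entries and $v_{(2)}$ for the rest. The function $f_0$ is fixed. We assume the following throughout, with constants that do not depend on $n$.

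* **A1.** The $x_i$ are i.i.d. with mean zero and $|x_{ij}|\le K$. The eigenvalues of their covariance matrix $R$ lie in $[c_1,c_2]$, where $c_1>0$.
* **A2.** The $\epsilon_i$ are independent of each other and of $X$. They have mean zero, variance $\sigma^2$, and $E\epsilon_i^4\le K$.
* **A3.** $\max_{j\le q}w_j=O_P(1)$.

These conditions hold in the setting of CZS. Condition A1 is their model of bounded, centered covariates, including their R3D. Condition A2 is weaker than their sub-exponential condition R1. Condition A3 holds because $\tilde\beta$ is consistent and the nonzero coefficients are bounded away from zero, which is their R1D when $d$ increases. We do not need their conditions R2 and R2D, their spacing condition on the $t_i$, or any standardization of the columns.

We write $R_{11}$ for the upper left $q\times q$ block of $R$, and set
$$
k=\lceil\lambda_1^{-1/(2m)}\rceil .
$$

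### 3.1. Asymptotic Results for Fixed $d$

**Theorem 1.** *Let $d$, $\beta_0$ and $R$ be fixed. Suppose that $\lambda_1\asymp n^{-2m/(2m+1)}$, $\sqrt n\lambda_2\to0$, and $\sqrt n\lambda_2w_j\to\infty$ in probability for every $j>q$. Then*

1. *$\|\hat\beta-\beta_0\|=O_P(n^{-1/2})$;*
2. *$\|\hat f-f_0\|_n=O_P(\lambda_1^{1/2})$ and $J_{\hat f}=O_P(1)$;*
3. *$P(\hat\beta_{(2)}=0)\to1$ and $\sqrt n(\hat\beta-\beta_0)_{(1)}\xrightarrow{d}N(0,\sigma^2R_{11}^{-1})$.*

*Remark.* CZS assume that $n^{2m/(2m+1)}\lambda_1$ has a positive limit, that $\sqrt n\lambda_2\to0$, and that $n^{(2m-1)/(4m+2)}\lambda_2w_j$ has a positive limit in probability for $j>q$. The last exponent is less than $1/2$, so Theorem 1 contains their Theorem 1.

### 3.2. Asymptotic Results for Diverging $d_n$

Now $d=d_n\ge1$, $q=q_n$, $\beta_0$ and $R$ may depend on $n$, and bounded $d$ is allowed. We use only the dimension condition of Theorem 2 of CZS,
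$$
d=o\big(n^{1/2}\wedge n\lambda_1^{1/(2m)}\big),\qquad\text{equivalently}\qquad d^2/n\to0\ \text{ and }\ dk/n\to0. \tag{D}
$$

#### 3.2.1. Convergence Rates of $\hat\beta$ and $\hat f$

**Theorem 2.** *Under (D),*
$$
\|\hat\beta-\beta_0\|=O_P\big(\sqrt{d/n}+\lambda_2\sqrt q\big), \tag{6}
$$
$$
\|\hat f-f_0\|_\lambda^2=O_P\big(\lambda_1+(1+dq\lambda_2^2)\,k/n\big). \tag{7}
$$
*If also $\sqrt{n/d}\,\lambda_2\to0$ and $\lambda_1/q\asymp n^{-2m/(2m+1)}$, then*
$$
\|\hat f-f_0\|_n=O_P\big(\sqrt q\,n^{-m/(2m+1)}\big),\qquad J_{\hat f}=O_P(1). \tag{8}
$$

Statement (8) implies the nonparametric conclusions of Theorem 2 of CZS. They obtain the rate $\sqrt{d/n}\vee qn^{-m/(2m+1)}$ under a further condition on the weights.

For the linear part, CZS claim the rate $\sqrt{d/n}$ under (D) and $\sqrt{n/d}\,\lambda_2\to0$. This follows from (6) when $q$ is bounded, and also under the conditions of their Theorem 3, but it is false in general. Their proof bounds an increment of the $\ell_1$ penalty by a Euclidean norm and omits a factor $\sqrt q$. The next result shows that (6) gives their rate in every case in which that rate is true. A term of the form $\lambda_2\sqrt q$ also appears in Xie and Huang (2009, Theorem 1).

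**Proposition 1.** *Assume (D) and $0<b_0\le|\beta_{0j}|\le b_1$ for $j\le q$. Let $w_j=|\tilde\beta_j|^{-\gamma}$, where $\max_j|\tilde\beta_j-\beta_{0j}|=o_P(1)$. Then $\|\hat\beta-\beta_0\|=O_P(\sqrt{d/n})$ if and only if $nq\lambda_2^2=O(d)$.*

For a counterexample to the original claim, take independent random signs $x_{ij}$, normal errors, $t_i=i/n$, $\beta_{0j}=1$, and
$$
q=d=\lfloor n^{1/4}\rfloor,\qquad\lambda_1=qn^{-2m/(2m+1)},\qquad\lambda_2=n^{-7/16}.
$$
Then (D) holds. Let $\tilde\beta$ be the partial spline estimate, which is consistent by (6). The empirical Gram matrix of $(1,t,\dots,t^{m-1},x')$ is within $O_P(d/\sqrt n)$ of the block diagonal matrix formed by the $m\times m$ Hilbert matrix and $I_d$. So the eigenvalue condition R2D of CZS holds with probability tending to one. Here $\sqrt{n/d}\,\lambda_2\to0$, but $nq\lambda_2^2/d=n^{1/8}\to\infty$.

#### 3.2.2. Oracle Properties

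**Theorem 3.** *Assume (D), $\lambda_1\to0$, $nq\lambda_2^2\to0$, and*
$$
\sqrt{n/d}\;\lambda_2\min_{j>q}w_j\to\infty\quad\text{in probability}. \tag{9}
$$
*Then:*

(a) *$P(\hat\beta_{(2)}=0)\to1$.*

(b) *If $l$ is fixed and $G_n$ are nonrandom $l\times q$ matrices with $G_nG_n'\to G$, then*
$$
\sqrt n\,G_nR_{11}^{1/2}(\hat\beta-\beta_0)_{(1)}\xrightarrow{d}N(0,\sigma^2G).
$$

This contains Theorem 3 of CZS. Their condition D1 says that $d^{3/2}=o(n^{1/2}\wedge n\lambda_1^{1/(2m)})$, which implies (D), and that $nq\lambda_2^2\to0$. Their S1 implies $\lambda_1\to0$, and their S2 is (9).

An increasing dimension need not slow the estimation of $f_0$.

**Corollary 1.** *Let $d=o(n^{1/2})$, $\min_{j\le q}|\beta_{0j}|\ge b_0>0$ and $\lambda_1\asymp n^{-2m/(2m+1)}$. Let $w_j=1/|\tilde\beta_j|$, where $\tilde\beta$ is the partial spline estimate. If $n\lambda_2/d\to\infty$ and $nq\lambda_2^2\to0$, then the conclusions of Theorem 3 hold, and*
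$$
\|\hat\beta-\beta_0\|=O_P(\sqrt{d/n}),\qquad\|\hat f-f_0\|_n=O_P(n^{-m/(2m+1)}),\qquad J_{\hat f}=O_P(1).
$$

## 4. Discussion

The roughness penalty is quadratic, so $\hat f$ is the spline that would be fitted if $\beta_0$ were known, plus a linear function of $\hat\beta-\beta_0$. This is why second moments can replace uniform bounds over a function class. The only limit theorem needed is Lyapunov's, and it is applied once.

Like CZS, we use the fact that the covariates have mean zero at every design point. If their mean varied with $t$, there would be an additional smoothing bias. We do not treat that case, or the case $d>n$.

## 5. Proofs

### Two lemmas

**Lemma 1.** *If $\xi\in\mathbb R^n$ is a random vector with $E\xi\xi'=s^2I$, then*
$$
E\|S\xi\|_\lambda^2\le(m+1)s^2k/n .
$$

*Proof.* Partition $[0,1]$ into $k$ intervals of length $1/k$. Let $V\subset\mathbb R^n$ consist of the value vectors of functions that are polynomials of degree less than $m$ on each interval. Let $\Pi$ be the orthogonal projection onto $V$; its rank is at most $mk$.

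Let $\tau_i$ be the left endpoint of the interval containing $t_i$, and define $\kappa(t)\in\mathbb R^n$ by
$$
\kappa_i(t)=\frac{(t_i-t)^{m-1}}{(m-1)!}\,1\{\tau_i\le t<t_i\},
\qquad\text{so that}\qquad\int_0^1\kappa_i^2\le k^{1-2m}\le k\lambda_1 .
$$
By Taylor's formula, the value vector of any $h\in W_m$ differs from $\int_0^1\kappa(t)h^{(m)}(t)\,dt$ by an element of $V$. With $Z(t)=\langle\xi,(I-\Pi)\kappa(t)\rangle_n$, this and the Cauchy–Schwarz inequality give
$$
\langle\xi,h\rangle_n=\langle\Pi\xi,h\rangle_n+\int_0^1Zh^{(m)}
\le\Big(\|\Pi\xi\|_n^2+\lambda_1^{-1}\int_0^1Z^2\Big)^{1/2}\|h\|_\lambda .
$$
Taking $h=S\xi$ and using (3), we obtain $\|S\xi\|_\lambda^2\le\|\Pi\xi\|_n^2+\lambda_1^{-1}\int_0^1Z^2$. The first term has mean at most $s^2mk/n$. The second has mean at most $s^2k/n$, because $EZ(t)^2\le s^2\|\kappa(t)\|^2/n^2$. ∎

We now rewrite the first-order conditions. Put
$$
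u=\hat\beta-\beta_0,\qquad f^*=S(f_0+\epsilon),\qquad z=X'(f_0+\epsilon-f^*)/n .
$$
The function $f^*$ is the spline fitted with $\beta_0$ known, and it is independent of $X$. Let $B$ be the positive semidefinite matrix with entries $B_{ij}=\langle SX_i,SX_j\rangle_\lambda=\langle X_i,SX_j\rangle_n$, and put $\Delta=X'X/n-R-B$. Since $y-X\hat\beta=f_0+\epsilon-Xu$, linearity of $S$ gives
$$
\hat f=f^*-SXu,\qquad (R+\Delta)u=z-g. \tag{10}
$$

**Lemma 2.** *Assume (D), and let $a=a_n\in\mathbb R^d$ be nonrandom with $\|a\|=O(1)$. Then*

(i) *$\|f^*-f_0\|_\lambda^2=O_P(\lambda_1+k/n)$ and $\|z\|=O_P(\sqrt{d/n})$;*

(ii) *$\|B\|=O_P(dk/n)$, $\|\Delta\|=o_P(1)$ and $\|\Delta a\|=o_P(d^{-1/2})$.*

*Proof.* (i) Write $f^*-f_0=(Sf_0-f_0)+S\epsilon$. Identity (4) with $v=f=f_0$ gives $\|Sf_0-f_0\|_\lambda^2\le\lambda_1J_{f_0}^2$, and Lemma 1 bounds $S\epsilon$.

The entries of $Xa$ are independent and centered, with variance $a'Ra$. So for any vector $v$ that depends only on $\epsilon$,
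$$
E\big(\langle Xa,v\rangle_n^2\mid\epsilon\big)=a'Ra\,\|v\|_n^2/n. \tag{11}
$$
Identity (4) with $f=0$ shows that $\|f_0+\epsilon-f^*\|_n\le\|f_0+\epsilon\|_n$. Take $v=f_0+\epsilon-f^*$ in (11) and sum over the $d$ coordinate vectors $a$. This gives $E\|z\|^2\le c_2(\|f_0\|_n^2+\sigma^2)d/n=O(d/n)$.

(ii) Let $\Gamma=X'X/n-R$. The vector $\Gamma a$ is a centered average of the i.i.d. vectors $x_i(x_i'a)$, and Lemma 1 applies to $\xi=Xa$. Hence
$$
E\|\Gamma a\|^2\le\frac{E\{\|x_1\|^2(x_1'a)^2\}}n\le\frac{K^2d}n\,a'Ra,
\qquad
E(a'Ba)=E\|SXa\|_\lambda^2\le\frac{(m+1)k}n\,a'Ra .
$$
Summing over the coordinate vectors gives $\|\Gamma\|=O_P(d/\sqrt n)$ and $\|B\|\le\operatorname{tr}B=O_P(dk/n)$. Also $\|Ba\|^2\le\|B\|\,a'Ba=O_P(dk^2/n^2)$. Therefore both $\|\Delta\|$ and $\sqrt d\,\|\Delta a\|$ are $O_P(d/\sqrt n+dk/n)=o_P(1)$. ∎

### Proof of Theorem 2

By (5) and A3,
$$
\|g_{(1)}\|=O_P(\lambda_2\sqrt q),\qquad u_jg_j=\hat\beta_jg_j\ge0\quad\text{for }j>q. \tag{12}
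$$
Multiplying the second identity in (10) by $u'$, we get
$$
(c_1-\|\Delta\|)\|u\|^2\le u'z-u'g\le\big(\|z\|+\|g_{(1)}\|\big)\|u\| .
$$
With Lemma 2 this proves (6). Next,
$$
\|\hat f-f^*\|_\lambda^2=u'Bu\le\|B\|\,\|u\|^2=O_P\big((d^2/n+dq\lambda_2^2)\,k/n\big),
$$
and (7) follows from Lemma 2(i) and $d^2/n\to0$.

Under the additional conditions, $k=O(n^{1/(2m+1)})$, so $k/n=O(\lambda_1/q)$. Also $d\lambda_2^2=o(d^2/n)=o(1)$. Thus (7) gives
$$
\|\hat f-f_0\|_n^2+\lambda_1J_{\hat f-f_0}^2=O_P(\lambda_1). \tag{13}
$$
Since $J_{\hat f}\le J_{f_0}+J_{\hat f-f_0}$, this proves (8). ∎

### Proof of Theorem 3

(a) By (6), $\|u\|=O_P(\sqrt{d/n})$. Then (10) and Lemma 2 give
$$
\|g\|\le\|z\|+(c_2+\|\Delta\|)\|u\|=O_P(\sqrt{d/n}). \tag{14}
$$
If $\hat\beta_{(2)}\ne0$, then (5) forces $\|g\|\ge\frac12\lambda_2\min_{j>q}w_j$. By (9) and (14), this event has probability tending to zero.

(b) Fix $b\in\mathbb R^l$, and define $a$ by $a_{(1)}=R_{11}^{-1/2}G_n'b$ and $a_{(2)}=0$. Then $a'Ra=b'G_nG_n'b\to b'Gb$, so $\|a\|=O(1)$. By (a), $u_{(2)}=0$ with probability tending to one. On that event $b'G_nR_{11}^{1/2}u_{(1)}=a'Ru$. By (10),
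$$
\sqrt n\,a'Ru=\frac1{\sqrt n}\sum_{i=1}^n(a'x_i)\epsilon_i
+\sqrt n\,\langle Xa,f_0-f^*\rangle_n-\sqrt n\,a'g-\sqrt n\,(\Delta a)'u .
$$
The last three terms are $o_P(1)$:

* The first is $O_P(\sqrt{\lambda_1+k/n})$, by (11) and Lemma 2(i).
* The second is $O_P(\lambda_2\sqrt{nq})$, by (12) and $a_{(2)}=0$.
* The third is $o_P(d^{-1/2})\,O_P(\sqrt d)$, by Lemma 2(ii).

The variables $n^{-1/2}(a'x_i)\epsilon_i$ are independent and centered, and their variances sum to $\sigma^2a'Ra\to\sigma^2b'Gb$. Since $E(a'x_i)^4\le K^2d\,\|a\|^2\,a'Ra$, their fourth moments sum to $O(d/n)\to0$. Their sum therefore converges in law to $N(0,\sigma^2b'Gb)$, by Lyapunov's theorem, or by Chebyshev's inequality if the limiting variance is zero. The Cramér–Wold device completes the proof. ∎

### Proof of Theorem 1

Here $k/n\asymp\lambda_1\to0$ and $d$ is fixed, so (D) and the other hypotheses of Theorem 3 hold. Part 1 is (6). Bound (7) reduces to (13), which gives part 2. Part 3 is Theorem 3 with $G_n=R_{11}^{-1/2}$. ∎

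### Proof of Proposition 1

Sufficiency follows from (6). Conversely, suppose that $\|u\|=O_P(\sqrt{d/n})$. Then (14) holds. With probability tending to one, $\hat\beta_j\ne0$ and $|\tilde\beta_j|\le2b_1$ for all $j\le q$. On that event (5) gives $\|g\|\ge\frac12(2b_1)^{-\gamma}\lambda_2\sqrt q$. Since this lower bound is nonrandom, (14) implies $\lambda_2\sqrt q=O(\sqrt{d/n})$. ∎

### Proof of Corollary 1

Since $k=O(n^{1/3})$, condition (D) holds. Bound (6) with $\lambda_2=0$ gives $\|\tilde\beta-\beta_0\|=O_P(\sqrt{d/n})$, which implies A3. It also implies (9), because $\min_{j>q}w_j\ge\|\tilde\beta-\beta_0\|^{-1}$ and $n\lambda_2/d\to\infty$. So Theorem 3 applies, and (6) gives the rate for $\hat\beta$. Finally, $k/n\asymp\lambda_1$ and $dq\lambda_2^2\to0$, so (7) reduces to (13). ∎

*Remark.* In the dimension ranges considered by CZS, the bound $|x_{ij}|\le K$ can be weakened to $Ex_{ij}^4\le K$. In that case $E\|\Gamma\|^2\le E\|x_1\|^4/n\le Kd^2/n$, which is all that Theorem 2 needs from $\Gamma$. If $d=o(n^{1/3})$, then also $\|\Gamma a\|=o_P(d^{-1/2})$, and the fourth moments in Lyapunov's condition sum to $O(d^2/n)$. So Theorems 1 and 3 follow as well.

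## Literature Cited

Bing, X. and Wang, C. (2026). Adaptive kernel ridge regression with linear structure: sharp oracle inequalities and minimax optimality. arXiv:2605.11806.

Birman, M. S. and Solomjak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mathematics of the USSR-Sbornik* **2**, 295–317.

Cheng, G., Zhang, H. H. and Shang, Z. (2015). Sparse and efficient estimation for partial spline models with increasing dimension. *Annals of the Institute of Statistical Mathematics* **67**, 93–127. arXiv:1310.8633.

Craven, P. and Wahba, G. (1979). Smoothing noisy data with spline functions. *Numerische Mathematik* **31**, 377–403.

Eggermont, P. P. B. and LaRiccia, V. N. (2006). Uniform error bounds for smoothing splines. In *High Dimensional Probability*, IMS Lecture Notes–Monograph Series **51**, 220–237.

Heckman, N. (1986). Spline smoothing in a partly linear model. *Journal of the Royal Statistical Society, Series B* **48**, 244–248.

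Janz, D., Akhavan, A. and Tsybakov, A. B. (2026). Maximum effective dimension and information gain. arXiv:2608.24450.

Mammen, E. and van de Geer, S. (1997). Penalized quasi-likelihood estimation in partial linear models. *Annals of Statistics* **25**, 1014–1035.

Müller, P. and van de Geer, S. (2015). The partial linear model in high dimensions. *Scandinavian Journal of Statistics* **42**, 580–608.

Ni, X., Zhang, H. H. and Zhang, D. (2009). Automatic model selection for partially linear models. *Journal of Multivariate Analysis* **100**, 2100–2111.

Vakili, S., Khezeli, K. and Picheny, V. (2021). On information gain and regret bounds in Gaussian process bandits. *Proceedings of AISTATS*. arXiv:2009.06966.

Wahba, G. (1990). *Spline Models for Observational Data*. SIAM, Philadelphia.

Xie, H. and Huang, J. (2009). SCAD-penalized regression in high-dimensional partially linear models. *Annals of Statistics* **37**, 673–696.

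Yu, Z., Levine, M. and Cheng, G. (2019). Minimax optimal estimation in partially linear additive models under high dimension. *Bernoulli* **25**, 1289–1325.

Zou, H. (2006). The adaptive lasso and its oracle properties. *Journal of the American Statistical Association* **101**, 1418–1429.
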